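# Univariate projections as a short route to the kurtosis matrix of an elliptical mixture with proportional scatter matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short proof of the theorem of Peña, Prieto and Viladomat relating the kurtosis matrix to Fisher's discriminant subspace, for mixtures of elliptical distributions with proportional scatter matrices and finite fourth moments. The matrix and all its constants are obtained by expanding the fourth power of a scalar variable and taking a Laplacian. Two points of the published statement need amending. One term of the formula is in general incorrect when the group means are not collinear, and we correct it. The stated multiplicity of the uninformative eigenvalue is only a lower bound, and we show that it is attained for almost every choice of the mixing proportions and of the scale of the means.

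*AMS subject classifications:* 62H30, 62H12

*Keywords:* Cluster analysis, Elliptical mixture, Fisher subspace, Kurtosis matrix, Laplacian

## 1. Introduction

When a population consists of $k$ groups with a common shape, the differences between the group means are captured by Fisher's discriminant subspace, whose dimension is at most $k-1$. In cluster analysis the labels are not observed, and this subspace has to be found from the mixture alone. Fourth-order moments offer two ways of doing so. Peña and Prieto [6] look for univariate projections with extreme kurtosis. Peña, Prieto and Viladomat [7] use instead the eigenvectors of the kurtosis matrix $K$ of Cardoso [3] and Móri et al. [5].

The second method rests on Theorem 1 of [7], which concerns elliptical components with proportional scatter matrices. It writes $K$ as an explicit multiple of the identity plus an explicit matrix built from the standardized means, and it identifies the span of those means with Fisher's subspace. Its proof evaluates a matrix-valued integral and applies the formula for the inverse of a sum of matrices. Related subspace results for other matrices are due to Caussinus and Ruiz-Gazen [4] and Tyler et al. [8], but they do not provide the constants.

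Here we derive the theorem from a univariate calculation. The quadratic form of $K$ is, up to a factor, the Laplacian of the fourth moment of a projection. Within each group a projection is a constant plus a symmetric variable, so its fourth moment has just three terms. Differentiating them gives $K$.

We assume finite fourth moments, as is needed for $K$ to exist. The components may have different generators, and their covariance matrices need only be proportional. Our statement departs from that of [7] in two places where the latter, read literally, is false: a term in the coefficients and the exact multiplicity of an eigenvalue. We give a counterexample for each.

Section 2 relates $K$ to univariate projections, and Section 3 states the results. Section 4 compares the constants and the proof with earlier work, and Section 5 contains some closing remarks. The theorem is proved in Appendix A. Appendix B proves the complement on the multiplicity, which is not needed for the theorem.

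## 2. The kurtosis matrix and the fourth moment of a projection

Consider a random vector $X$ in $\mathbb R^p$ with finite fourth moments, mean $\mu$ and nonsingular covariance matrix $\Sigma$, and put $Z=\Sigma^{-1/2}(X-\mu)$. The kurtosis matrix is
$$K=E(Z^TZ\,ZZ^T).$$
Let $\nabla^2=\sum_j\partial^2/\partial u_j^2$ be the Laplacian in $u\in\mathbb R^p$. For a fixed vector $z$ we have $\nabla^2(u^Tz)^4=12\,z^Tz\,(u^Tz)^2$. Taking expectations of the coefficients of these polynomials gives
$$\nabla^2E(u^TZ)^4=12\,u^TKu. \tag{1}$$

We also need the product rule $\nabla^2(fg)=g\nabla^2f+f\nabla^2g+2\nabla f^T\nabla g$. If $A$ is symmetric, $u^TAu$ has gradient $2Au$ and Laplacian $2\operatorname{tr}A$. Hence, for symmetric $A$ and $H$,
$$\nabla^2\big[(u^TAu)(u^THu)\big]=2\,u^T\big[(\operatorname{tr}A)H+(\operatorname{tr}H)A+2(AH+HA)\big]u. \tag{2}$$

Obtaining matrices by differentiating a directional fourth moment or cumulant is a known device in independent component analysis, see Arora et al. [1] and Voss et al. [9]. In particular, [9] uses a sum of Hessians of the directional fourth cumulant, which is a cumulant counterpart of (1).

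## 3. The eigenvectors of the kurtosis matrix under an elliptical mixture

Suppose that, with probability $\pi_i>0$, $X$ is distributed as
$$X_i=\mu_i+V^{1/2}Y_i,\qquad i=1,\dots,k,$$
where $\sum_i\pi_i=1$, $V$ is positive definite, and $Y_i$ has a spherical density $h_i(y^Ty)$ with finite fourth moments. This covers proportional scatter matrices, because a scalar factor can be absorbed in $Y_i$.

Let $\varepsilon_i$ be the first coordinate of $Y_i$, and define
$$c_i=E\varepsilon_i^2,\qquad \kappa=\tfrac13\sum_i\pi_iE\varepsilon_i^4 .$$
The covariance matrix of $X_i$ is $c_iV$. By moving a common factor between $V^{1/2}$ and the $Y_i$, we may and do assume that $\sum_i\pi_ic_i=1$. The decomposition of the covariance within and between groups is then
$$\Sigma=V+\sum_i\pi_i(\mu_i-\mu)(\mu_i-\mu)^T. \tag{3}$$
With the standardized means $\delta_i=\Sigma^{-1/2}(\mu_i-\mu)$ we form the matrices
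$$B=\sum_i\pi_i\delta_i\delta_i^T,\qquad C=\sum_i\pi_ic_i\,\delta_i\delta_i^T,\qquad T=\sum_i\pi_i(\delta_i^T\delta_i)\,\delta_i\delta_i^T,$$
and we write $b=\operatorname{tr}B$.

### 3.1. The matrix $K$ and Fisher's subspace

Let $\Delta$ be the span of the $\delta_i$, and let $q=\dim\Delta$. Since $\sum_i\pi_i\delta_i=0$, we have $q\le k-1$. Fisher's subspace $\Phi$ is the span of the vectors $V^{-1}(\mu_i-\mu)$, and it does not depend on the scale chosen for $V$.

**Theorem 1.** *For the mixture described above, the following statements hold.*

*(a) The kurtosis matrix is*
$$K=\alpha I+\sum_{i=1}^k\sum_{j=1}^k\beta_{ij}\delta_i\delta_j^T, \tag{4}$$
*where $\alpha=\kappa(p+2-b)+\operatorname{tr}C$ and*
$$\beta_{ij}=2(\kappa-c_i-c_j)\pi_i\pi_j\delta_i^T\delta_j+\mathbf 1_{\{i=j\}}\,\pi_i\big[\delta_i^T\delta_i+(p+4-b)(c_i-\kappa)-\operatorname{tr}C\big].$$

*(b) $Ku=\alpha u$ for every $u$ in the $(p-q)$-dimensional subspace $\Delta^\perp$, and $\Delta$ has an orthonormal basis formed by $q$ further eigenvectors of $K$.*

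*(c) In the original variables $\Delta$ is Fisher's subspace, that is, $\Sigma^{-1/2}\Delta=\Phi$.*

The proof is in Appendix A. The derivation in [7] takes $V$ to be the covariance matrix of every component. Setting $c_i=1$ in (4) gives that case.

**Corollary 1.** *If all the components have covariance matrix $V$, then*
$$K=\alpha I+T+\gamma B+(\kappa-2)(bB+2B^2), \tag{5}$$
*with $\alpha=\kappa(p+2)+(1-\kappa)b$ and $\gamma=(p+4)(1-\kappa)$. If they are also normal, then $\kappa=1$ and*
$$K=(p+2)I+T-bB-2B^2. \tag{6}$$

### 3.2. The multiplicity of the eigenvalue $\alpha$

By Theorem 1, the multiplicity of $\alpha$ is at least $p-q$. It equals $p-q$ exactly when $K-\alpha I$ has rank $q$, and in that case $\Delta$ is the span of the eigenvectors whose eigenvalues differ from $\alpha$.

The statement in [7] gives the multiplicity as $p-q$, but equality can fail, as its authors observe in their Section 4.4. For two normal groups with equal covariance matrices, put $\varphi=\Sigma^{-1/2}(\mu_2-\mu_1)\ne0$. Then $\delta_1=-\pi_2\varphi$ and $\delta_2=\pi_1\varphi$, and (6) gives their formula
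$$K=(p+2)I+\pi_1\pi_2(1-6\pi_1\pi_2)(\varphi^T\varphi)\,\varphi\varphi^T .$$
When $\pi_1\pi_2=1/6$ the multiplicity is $p$, although $q=1$. The next result, proved in Appendix B, shows that such cases are exceptional for any number of groups.

**Proposition 1.** *In the setting of Theorem 1, fix the distributions of the centred components $X_i-\mu_i$. Let $\mu_i=t\nu_i$, where $t>0$ and $\nu_1,\dots,\nu_k$ are fixed vectors whose affine span has dimension $q\ge1$. Then $\alpha$ has multiplicity exactly $p-q$ for Lebesgue almost every $(t,\pi)$, where $\pi=(\pi_1,\dots,\pi_k)$ ranges over the open simplex.*

This agrees with the numerical studies of Becquart et al. [2], in which failures to recover Fisher's subspace appear to be rare.

## 4. Comparison with earlier results

### 4.1. Comparison with the constants of Peña et al. [7]

Let $p\ge2$ and $c_i=1$ for all $i$. The constants in [7] are written in terms of
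$$\tilde k=\sum_i\pi_iE(Y_{i1}^2Y_{i2}^2),\qquad \bar k=\sum_i\pi_iEY_{i1}^4-\tilde k .$$
Since $Y_{i1}+Y_{i2}$ is distributed as $\sqrt2\,\varepsilon_i$, we have $2E\varepsilon_i^4+6E(Y_{i1}^2Y_{i2}^2)=4E\varepsilon_i^4$. Therefore $\tilde k=\kappa$ and $\bar k=2\kappa$.

With these values, the constants $\alpha$ and $\gamma$ of [7] are those of Corollary 1, and the formula printed there reads
$$K^*=\alpha I+T+\gamma B+3(\kappa-2)B^2 .$$
Comparing with (5),
$$K-K^*=(\kappa-2)(bB-B^2).$$
The matrix $B$ is positive semidefinite, with rank $q$ and trace $b$. Each eigenvalue $\lambda$ of $B$ gives an eigenvalue $\lambda(b-\lambda)$ of $bB-B^2$. The printed formula is thus correct if and only if $q\le1$ or $\kappa=2$. The discrepancy does not affect the value of $\alpha$ or conclusions (b) and (c).

The following example checks this independently of Theorem 1. In $\mathbb R^2$, take three equally weighted components $N(\mu_i,I)$ whose means form an equilateral triangle centred at the origin, with $\mu_i^T\mu_i=2$. Then $\Sigma=2I$, and $X^TX$ is noncentral chi-squared with two degrees of freedom and noncentrality $2$. Its mean is $4$ and its variance is $12$, so
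$$\operatorname{tr}K=\tfrac14E(X^TX)^2=7 .$$
Here $T=B=I/2$ and $b=1$. Formula (6) gives $K=\frac72I$, which has the right trace, whereas $K^*=\frac{15}4I$ does not.

### 4.2. Comparison with earlier proofs

The proof in [7] first expands the noncentral fourth-moment matrix of each component. It evaluates the central part by diagonalizing the scatter matrix, changing variables twice in a $p$-dimensional integral, and using the mixed fourth moments of a spherical law. For Fisher's subspace it inverts (3) and shows that an auxiliary $k\times k$ matrix is nonsingular.

In Appendix A the moment calculation is reduced to the scalar expansion (A.1) and the product rule. Part (c), a classical fact of discriminant analysis, is read directly from (3). Expansions such as (A.1) are not new: they underlie the projection method of [6], and the normal case appears in Appendix C of [7]. The simplification comes from deducing the whole matrix from this expansion.

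Tyler et al. [8, Theorem 4] transform the mixture to a canonical spherical form by a QR decomposition, deduce a block structure from affine equivariance, and transform back. Their argument has the advantage of covering any pair of affine equivariant scatter matrices. It identifies Fisher's subspace under a condition on the multiplicities, but it determines neither $\alpha$ nor the $\beta_{ij}$, so a moment calculation is still needed for part (a). Becquart et al. [2] carry out such a calculation for normal components, entry by entry in the canonical coordinates. The present proof needs no canonical form, and it yields the constants and the eigenvector structure together.

## 5. Discussion

By (1), the kurtosis matrix is obtained by differentiating the same polynomial that kurtosis-based Projection Pursuit optimizes on the unit sphere. This is why a univariate calculation suffices.

Proportionality of the scatter matrices enters through the fact that one standardized scatter matrix, $I-B$, serves all the groups. Without it, (1) and (2) can still be applied group by group. However, the standardized scatter matrices are then no longer determined by the means, and we make no claim about the eigenvectors in that case.

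## Appendix A. Proof of Theorem 1

**(a)** Put $W=\Sigma^{-1/2}V\Sigma^{-1/2}$. By (3), $W=I-B$.

Fix $u\in\mathbb R^p$. In group $i$ we have $u^TZ=u^T\delta_i+a^TY_i$, where $a=V^{1/2}\Sigma^{-1/2}u$ satisfies $a^Ta=u^TWu$. Since $Y_i$ is spherical, $a^TY_i$ is distributed as $(u^TWu)^{1/2}\varepsilon_i$, and $E\varepsilon_i=E\varepsilon_i^3=0$. The binomial formula, averaged over the groups, gives
$$E(u^TZ)^4=\sum_i\pi_i(u^T\delta_i)^4+6\,(u^TWu)(u^TCu)+3\kappa\,(u^TWu)^2. \tag{A.1}$$
Apply $\frac1{12}\nabla^2$ to both sides, using (1) and (2). A symmetric matrix is determined by its quadratic form, so
$$K=T+(\operatorname{tr}W)C+(\operatorname{tr}C)W+2(WC+CW)+\kappa\big[(\operatorname{tr}W)W+2W^2\big].$$
Substituting $W=I-B$ and $\operatorname{tr}W=p-b$, we get
$$K=\alpha I+T+(p+4-b)(C-\kappa B)-(\operatorname{tr}C)B+2(\kappa B^2-BC-CB). \tag{A.2}$$
By the definitions of $B$, $C$ and $T$, this is (4).

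**(b)** By (4), the symmetric matrix $K-\alpha I$ vanishes on $\Delta^\perp$ and maps $\Delta$ into itself. Its restriction to $\Delta$ therefore has an orthonormal basis of eigenvectors.

**(c)** Let $M=\Sigma^{1/2}\Delta$ be the span of the vectors $\mu_i-\mu$. By (3), $\Sigma x-Vx\in M$ for every $x$. Hence $\Sigma x\in M$ if and only if $Vx\in M$, and so $\Sigma^{-1/2}\Delta=\Sigma^{-1}M=V^{-1}M=\Phi$. $\square$

## Appendix B. Proof of Proposition 1

Under our normalization $V=\sum_i\pi_i\operatorname{Cov}(X_i)$. The quantities $c_i$ and $\kappa$ do not depend on $t$, and they are rational functions of $\pi$ with no poles on the closed simplex. The matrix $\Sigma$ is positive definite and polynomial in $(t,\pi)$. The entries of $K-\alpha I$ are therefore real analytic on the connected parameter domain.

The rank of $K-\alpha I$ is at most $q$ by Theorem 1. It suffices to find one point where it equals $q$. Some $q\times q$ minor is then an analytic function that is not identically zero, and such a function vanishes only on a null set.

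Fix $t$, take $\pi_2=\dots=\pi_k=s$, and let $s\to0$. Then $\mu-\mu_1=O(s)$ and $\Sigma\to\operatorname{Cov}(X_1)$. Thus $\delta_1=O(s)$ and, for $i\ge2$,
$$\delta_i\to t\,d_i,\qquad d_i=\operatorname{Cov}(X_1)^{-1/2}(\nu_i-\nu_1).$$
The vectors $d_2,\dots,d_k$ span a space of dimension $q$. The matrices $B$ and $C$ are $O(s)$, while $c_i$ and $\kappa$ tend to limits $c_i^0$ and $\kappa^0$ that do not depend on $t$. From (A.2),
$$\frac{K-\alpha I}{s}\longrightarrow t^2\sum_{i=2}^k\big[t^2d_i^Td_i+(p+4)(c_i^0-\kappa^0)\big]d_id_i^T .$$
Choose $t$ so large that the bracket is positive whenever $d_i\ne0$. The limit then has rank $q$, so one of its $q\times q$ minors is nonzero. The same minor of $K-\alpha I$ is nonzero for all small $s>0$. $\square$
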